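\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ilr}{ilr}

\title{Elementary Proofs for the ILR Depth of a Point Process\\ via the Height of a Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Isometric Log-Ratio (ILR) depth of Zhou, Ma and Wu ranks realizations of a temporal point process from typical to outlying. It rests on their closed formula for the density of the ILR-transformed inter-event times of a homogeneous Poisson process. Existing routes to this formula either evaluate the Jacobian of a nonlinear map, or introduce an auxiliary variable and integrate it out. We give a proof that needs neither step. In a suitable basis, the distribution function of the transformed vector is the volume ratio of two simplices with a common base, a configuration that goes back to Dempster. It therefore equals the ratio of their heights, and differentiating once in each variable gives the density. We also give a short proof of the other theorem of Zhou, Ma and Wu, the uniform consistency of the sample depth. This proof yields almost sure convergence for every nonzero integrable intensity, however the number of bins tends to infinity.
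\end{abstract}

\noindent\textbf{Keywords} Point process depth $\cdot$ Log-ratio coordinates $\cdot$ Barycentric coordinates $\cdot$ Poisson process $\cdot$ Strong consistency

\section{Introduction}

In this paper, we revisit the distribution theory behind the ILR depth for temporal point processes. A statistical depth gives large values to typical observations and small values to outliers. For a point process with a given number of events, it has to respect two constraints: the events are ordered, and they lie in a bounded interval. Equivalently, the inter-event times (IET) lie in a simplex.

\citet{liu2017} applied a Mahalanobis depth to the event times, and \citet{qi2021} later used a Dirichlet density on the IET simplex. Then \citet{zhou2022} mapped the simplex to a Euclidean space by the Isometric Log-Ratio (ILR) transformation of \citet{egozcue2003}. Their main theorem (Theorem 2.1 there) gives the density of the transformed IET of a homogeneous Poisson process, and their depth is defined from this density. Their second theorem (Theorem 3.1 there) states that the sample depth is uniformly consistent.

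The original proof of the density formula reduces a $k\times k$ Jacobian determinant through a long sequence of row operations. Two shorter approaches are available in the literature. The first evaluates the log-ratio Jacobian, a classical object \citep{aitchison1986}, more efficiently. \citet[Appendix A.6]{williams2025} use the matrix determinant lemma, and \citet[Section 2.2.2]{chow2022} uses exterior products. One must still differentiate a nonlinear map under the sum constraint and evaluate the resulting determinant. The second approach represents a uniform point of the simplex by $k+1$ normalized independent exponential variables. Its log-ratios are then differences of Gumbel variables, whose density is computed by \citet[Appendix B.1]{jang2017}; see also \citet[Appendix A]{maddison2017}. This requires the representation theorem, a marginalization, and a substitution leading to a gamma integral.

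We point out that these computations can be skipped by finding the distribution function first. The event that each log-ratio lies below a given level is itself a simplex, standing on one face of the IET simplex, so its probability is its relative height. The ingredients are old. The subsimplex, its description by ratios and its volume were used by \citet{dempster1966} to sample categorical data; see \citet[Section 2.1]{jacob2021}, who also relate it to the Gumbel-max trick. The distribution that appears is the multivariate logistic law of \citet{malik1973}. Our contribution is to read Dempster's volume as the distribution function of the ILR vector in an oblique basis, a derivation that we have not seen elsewhere. None of these results is assumed below.

This approach has three benefits: 1) It works directly with the uniform law on the simplex, with no auxiliary variable and no integral to evaluate. 2) The only change of variables applied to a density is linear, so no determinant has to be evaluated. 3) It explains the formula: the sum of exponentials is, up to scaling, the reciprocal of a height, and the power $k+1$ arises from differentiating a reciprocal $k$ times.

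The remaining sections are arranged as follows. Section \ref{sec:method} treats the density theorem and recalls the depth built on it. Section \ref{sec:asym} proves a stronger form of the consistency theorem, and Section \ref{sec:summary} gives a summary. Two short appendices complete the proofs.

\section{Depth Methods} \label{sec:method}

In this section, we first choose coordinates for the ILR vector, then find their distribution, and finally recall the depth.

\subsection{Equivalent representation by log-ratios}

Fix $k\ge1$, and let $\mathbb{S}_k=\{\bm s\in\mathbb R^k: T_1\le s_1\le\dots\le s_k\le T_2\}$. With $s_0=T_1$ and $s_{k+1}=T_2$, the IET vector $\bm u$ has entries $u_p=s_p-s_{p-1}$, $1\le p\le k+1$. For a positive vector $\bm v\in\mathbb R^{k+1}$ with geometric mean $g(\bm v)$, the ILR transformation is
\begin{equation} \label{eq:ilr}
\ilr(\bm v)=\Psi\,\ell(\bm v),\qquad
\ell(\bm v)=\Big(\log\frac{v_1}{g(\bm v)},\dots,\log\frac{v_{k+1}}{g(\bm v)}\Big)^T .
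\end{equation}
Here $\Psi$ is any $k\times(k+1)$ matrix with $\Psi\Psi^T=I_k$ and $\Psi^T\Psi=I_{k+1}-\frac1{k+1}\bm1\bm1^T$. Its columns $\psi_1,\dots,\psi_{k+1}$ span $\mathbb R^k$ by the first identity and sum to zero by the second. Hence $\psi_1,\dots,\psi_k$ is a basis of $\mathbb R^k$.

Rescaling $\bm u$ does not change $\ilr(\bm u)$. In deriving its law we may therefore take $T_2-T_1=1$, so that $\bm u$ lies in the simplex $\mathcal S^{k+1}$ whose vertices are the unit vectors $\bm e_1,\dots,\bm e_{k+1}$. For an interior point $\bm v$ of $\mathcal S^{k+1}$, define $\bm y(\bm v)\in\mathbb R^k$ by $y_i(\bm v)=\log(v_{k+1}/v_i)$. Since $\Psi\bm 1=\bm 0$, we may subtract the last entry of $\ell(\bm v)$ from all of its entries in Eqn.~\eqref{eq:ilr}, which gives
\begin{equation} \label{eq:basis}
\ilr(\bm v)=-\sum_{i=1}^k y_i(\bm v)\,\psi_i .
\end{equation}
Thus $\bm y(\bm v)$ lists the coordinates of $\ilr(\bm v)$ in the basis $-\psi_1,\dots,-\psi_k$.

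\subsection{The ILR transformation of a uniform point}

We use one textbook fact \citep[Section 2.4]{kingman1993}: given that a homogeneous Poisson process has $k$ events in an interval, they are distributed as $k$ independent uniform points arranged in increasing order. So $\bm s$ is uniform on $\mathbb S_k$, and its affine image $\bm u$ is uniform on $\mathcal S^{k+1}$. In particular, $\bm u$ is almost surely an interior point. This is also the starting point of \citet{zhou2022}. The key step is the following form of Dempster's observation.

\begin{prop} \label{prop:cdf}
Let $\bm u$ be uniform on $\mathcal S^{k+1}$. For $\bm x\in\mathbb R^k$, let
\begin{equation} \label{eq:v}
\bm v=\frac{(e^{-x_1},\dots,e^{-x_k},1)^T}{1+e^{-x_1}+\dots+e^{-x_k}}
\end{equation}
be the point of $\mathcal S^{k+1}$ with $\bm y(\bm v)=\bm x$. Then $\mathbb P\big[y_1(\bm u)\le x_1,\dots,y_k(\bm u)\le x_k\big]=v_{k+1}$.
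\end{prop}

\begin{proof}
In the basis $\bm v,\bm e_1,\dots,\bm e_k$ of $\mathbb R^{k+1}$,
\[
\bm u=\frac{u_{k+1}}{v_{k+1}}\,\bm v+\sum_{i=1}^k\big(u_i-e^{-x_i}u_{k+1}\big)\,\bm e_i .
\]
Adding the entries on both sides shows that the coefficients sum to $1$. They are all nonnegative exactly when $y_i(\bm u)\le x_i$ for every $i$. So the event is that $\bm u$ lies in the simplex with vertices $\bm e_1,\dots,\bm e_k,\bm v$. This simplex is contained in $\mathcal S^{k+1}$ and shares with it the base with vertices $\bm e_1,\dots,\bm e_k$. Height above that base is proportional to the last coordinate, so the ratio of the two volumes is $v_{k+1}$.
\end{proof}

Differentiating this probability gives the main theorem (see Appendix \ref{app:density} for the remaining lines).

\begin{thm}[\citealp{zhou2022}, Theorem 2.1] \label{thm:density}
Let $\bm u$ be the IET vector of a homogeneous Poisson process on $[T_1,T_2]$, conditioned to have $k\ge1$ events. Then $\bm u^*=\ilr(\bm u)$ has the density
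\begin{equation} \label{eq:density}
f_{\bm u^*}(\bm z)=\frac{c}{\big(\sum_{p=1}^{k+1}e^{\sum_{i=1}^k z_i\Psi_{i,p}}\big)^{k+1}},\qquad \bm z\in\mathbb R^k,
\end{equation}
where $c$ is the normalizing constant.
\end{thm}

Two special cases illustrate the argument. When $k=1$, the simplex is a segment, and the event in Proposition \ref{prop:cdf} is the part between $\bm e_1$ and $\bm v$. When $k=2$, it is a triangle. The level set $y_1=x_1$ lies on the line through $\bm e_2$ and $\bm v$, and the level set $y_2=x_2$ lies on the line through $\bm e_1$ and $\bm v$. These lines cut out the triangle $\bm e_1\bm e_2\bm v$, which occupies the fraction $v_3$ of the total area.

\begin{remark}
The theorem does not specify $c$, but its value is easy to add. Appendix \ref{app:density} gives $c=k!/|\det(\psi_1,\dots,\psi_k)|$. The Gram matrix of these vectors is $I_k-\frac1{k+1}\bm1\bm1^T$. It has the eigenvalue $\frac1{k+1}$ on $\bm 1$ and the eigenvalue $1$ on the orthogonal complement. Hence $c=k!\sqrt{k+1}$.
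\end{remark}

\subsection{ILR depth after time rescaling}

As Appendix \ref{app:density} shows, the density in Eqn.~\eqref{eq:density} is proportional to the product of the IETs. \citet{zhou2022} define their depth as an increasing function of this product, after rescaling time by a cumulative intensity. We use their normalization, in which the largest depth is $1$.

\begin{definition} \label{def:depth}
Let $\varphi(a)=1/(1-\log a)$ for $0<a\le1$, and let $\varphi(0)=0$. Let $G$ be continuous and nondecreasing on $[T_1,T_2]$, with $G(T_1)=0<G(T_2)$. The ILR depth of $\bm s\in\mathbb S_k$ with respect to $G$ is
\begin{equation} \label{eq:depth}
D(\bm s;G)=\varphi\Big((k+1)^{k+1}\prod_{p=1}^{k+1}\frac{G(s_p)-G(s_{p-1})}{G(T_2)}\Big).
\end{equation}
\end{definition}

\begin{remark} \label{rem:cont}
The $k+1$ fractions are nonnegative and sum to $1$, so the argument of $\varphi$ lies in $[0,1]$ by the inequality of arithmetic and geometric means. Since $\varphi$ is continuous on $[0,1]$, the depth is a continuous function of the numbers $G(s_0),\dots,G(s_{k+1})$ wherever the last of them is positive. It vanishes on the boundary of $\mathbb S_k$, as in the original definition.
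\end{remark}

\section{Asymptotic Theory} \label{sec:asym}

In this section, we turn to the consistency of the sample depth. Consider independent realizations of a Poisson process on $[T_1,T_2]$ with intensity $\lambda\ge0$, and put $\Lambda(t)=\int_{T_1}^t\lambda$. Divide the interval into $M_n$ bins of width $h_n=(T_2-T_1)/M_n$. On each bin, the histogram estimator $\hat\lambda_n$ of \citet[Algorithm 1]{zhou2022} equals the number of events that the first $n$ realizations place there, divided by $nh_n$. Put $\hat\Lambda_n(t)=\int_{T_1}^t\hat\lambda_n$. The population depth is $D(\bm s;\Lambda)$ and the sample depth is $D(\bm s;\hat\Lambda_n)$. We set the latter to $0$ if no event has been observed.

The original proof shows that $\hat\lambda_n$ converges uniformly, using a bias estimate, a variance estimate and a union bound over the bins. However, the depth involves only $\hat\Lambda_n$, and binning moves each event by at most $h_n$. The monotonicity argument familiar from the Glivenko--Cantelli theorem therefore suffices. It gives the next lemma, which is proved in Appendix \ref{app:lemma}. For earlier consistency results on cumulative intensities, see \citet{leemis1991} and, for binned data, \citet{henderson2003}.

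\begin{lemma} \label{lem:cum}
Suppose that $0<\Lambda(T_2)<\infty$ and $M_n\to\infty$. With probability one, $\hat\Lambda_n(t_n)\to\Lambda(t)$ for every convergent sequence $t_n\to t$ in $[T_1,T_2]$.
\end{lemma}

Compactness now gives the convergence of the depth.

\begin{thm} \label{thm:consistency}
Suppose that $0<\Lambda(T_2)<\infty$ and $M_n\to\infty$. With probability one, for every $k$,
\[
\sup_{\bm s\in\mathbb S_k}\big|D(\bm s;\hat\Lambda_n)-D(\bm s;\Lambda)\big|\longrightarrow0\qquad\text{as }n\to\infty.
\]
\end{thm}

\begin{proof}
Fix an outcome for which the conclusion of Lemma \ref{lem:cum} holds. If the claim fails for some $k$, there are $\varepsilon>0$ and points $\bm s^{(n)}\in\mathbb S_k$ such that
$|D(\bm s^{(n)};\hat\Lambda_n)-D(\bm s^{(n)};\Lambda)|\ge\varepsilon$
along a subsequence. Since $\mathbb S_k$ is compact, we may assume that this subsequence converges to some $\bm s$, and we set $\bm s^{(n)}=\bm s$ for all other $n$. For $0\le p\le k+1$, both $\hat\Lambda_n(s_p^{(n)})$ and $\Lambda(s_p^{(n)})$ tend to $\Lambda(s_p)$. By Remark \ref{rem:cont}, both depths tend to $D(\bm s;\Lambda)$, a contradiction.
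\end{proof}

\begin{remark}
Theorem 3.1 of \citet{zhou2022} asserts convergence in probability for a positive, bounded, Lipschitz intensity, with $M_n\propto n^{1/4}$ chosen just before the statement. It is a special case of Theorem \ref{thm:consistency}. The supremum is measurable because both depths are continuous in $\bm s$.
\end{remark}

\section{Summary and Future Work} \label{sec:summary}

We have reproved both theorems of \citet{zhou2022}. The density formula follows from a comparison of two heights, one mixed derivative and a change of basis. The consistency theorem follows from the law of large numbers, monotonicity and compactness, and it holds almost surely with no smoothness assumption on the intensity. Both results concern Poisson processes. It would be of interest to find an equally short consistency proof for the depth of an inhomogeneous Markov interval process, where the time rescaling depends on the realization being ranked.

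\appendix

\section{Proof of the density formula in Theorem \ref{thm:density}} \label{app:density}

Let $\bm x$ and $\bm v$ be related by Eqn.~\eqref{eq:v}. By Proposition \ref{prop:cdf}, $\bm y(\bm u)$ has a smooth distribution function on $\mathbb R^k$, so its density is the mixed derivative
\[
\frac{\partial^k}{\partial x_1\cdots\partial x_k}\,\frac1{1+\sum_i e^{-x_i}}
=\frac{k!\,\prod_i e^{-x_i}}{\big(1+\sum_i e^{-x_i}\big)^{k+1}}
=k!\,v_1\cdots v_{k+1}=k!\,g(\bm v)^{k+1}.
\]
By Eqn.~\eqref{eq:basis}, a fixed invertible linear map sends $\bm y(\bm u)$ to $\bm u^*$ and $\bm x$ to $\bm z=\ilr(\bm v)$. Hence $f_{\bm u^*}(\bm z)=c\,g(\bm v)^{k+1}$, with the constant $c=k!/|\det(\psi_1,\dots,\psi_k)|$. Finally, the entries of $\ell(\bm v)$ sum to zero, so $\Psi^T\bm z=\Psi^T\Psi\,\ell(\bm v)=\ell(\bm v)$. Therefore
\[
\sum_{p=1}^{k+1}e^{\sum_i z_i\Psi_{i,p}}=\sum_{p=1}^{k+1}\frac{v_p}{g(\bm v)}=\frac1{g(\bm v)},
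\]
and Eqn.~\eqref{eq:density} follows. \qed

\section{Proof of the convergence in Lemma \ref{lem:cum}} \label{app:lemma}

For $t\in\mathbb R$, let $\bar N_n(t)$ be the number of events at or before time $t$, averaged over the first $n$ realizations. Extend $\Lambda$ continuously to $\mathbb R$ by keeping it constant on each side of $[T_1,T_2]$, so that $\mathbb E[\bar N_n(t)]=\Lambda(t)$. By the strong law of large numbers, with probability one $\bar N_n(q)\to\Lambda(q)$ for all rational $q$. Fix such an outcome.

The histogram gives each event the mass $1/n$ and spreads it over the bin containing that event. Hence
\[
\bar N_n(t-h_n)\le\hat\Lambda_n(t)\le\bar N_n(t+h_n),\qquad T_1\le t\le T_2 .
\]
Let $t_n\to t$, and take rationals $q<t<r$. Since $h_n\to0$, we have $\bar N_n(q)\le\hat\Lambda_n(t_n)\le\bar N_n(r)$ for all large $n$. Thus
\[
\Lambda(q)\le\liminf_n\hat\Lambda_n(t_n)\le\limsup_n\hat\Lambda_n(t_n)\le\Lambda(r).
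\]
Letting $q\uparrow t$ and $r\downarrow t$ completes the proof, because $\Lambda$ is continuous. \qed

\end{document}
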